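# A SHORT CONVERGENCE PROOF FOR DECENTRALIZED FIXED-BATCH LOCAL UPDATES UNDER HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CRAFT is a decentralized method for smooth nonconvex optimization that uses a fixed batch size, takes several local steps per communication, and tolerates gradient noise with only a bounded $p$-th moment, $p\in(1,2]$. We give a short, self-contained proof of its finite-time stationarity and consensus theorem. Once the gradient estimator is bounded, the proof consists of one estimate for linear recursions, applied three times, and one descent inequality. The errors are bounded one after another, so there is no coupled system to solve and no Lyapunov function to design. The argument recovers every conclusion of the original theorem and removes one of its three parameter conditions. As a result, the unchanged algorithm reaches expected gradient norm $\varepsilon$ in $O(\varepsilon^{-2})$ communication rounds. This improves the earlier bound $O(\varepsilon^{-(5p-4)/(2(p-1))})$ at the same order of sample complexity.

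## 1 INTRODUCTION

Local updates save communication in decentralized learning, and robust gradient estimates protect against heavy-tailed noise. Each introduces an error: local models drift apart, and robust estimates from a fixed batch can be biased. Anonymous (2026), called *the source paper* below, controls both with CRAFT. This method passes a corrected median-of-means estimate through an exponential filter and a gradient tracker, and then takes a clipped step.

The main result of the source paper is its Theorem 3, a finite-time bound on stationarity and consensus. After three lemmas on the estimator, its proof uses six further lemmas and treats communication times separately from local steps. It then solves four coupled inequalities by elimination (Lemmas 6–11, Theorem 4 and Corollary 3 there). We ask: *can the errors be defined and ordered so that each is bounded by those before it?*

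**Contributions.** They can, provided that all of them are compared with a single scalar, the average inner product of the tracker and the update direction.

1. **A short proof.** Three choices remove most of the work. We measure the filter error against gradients at the network average, which communication does not move. We use a root-mean-square norm over the whole run, so one lemma covers the model, the filter and the tracker. We express descent through the tracker, so clipping requires only one-line inequalities (Appendix B).
2. **The full theorem under weaker conditions.** Theorem 1 contains the source theorem, including finite and infinite clipping radii and the refined consensus bound. It does not need the condition $H^2\eta^2\le c\theta$.
3. **Fewer communication rounds.** Longer local periods become admissible, and $O(\varepsilon^{-2})$ rounds suffice with a fixed batch (Corollary 1).

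No result of the source paper is assumed. Its estimation lower bound and the matching statement (its Theorems 1 and 2) play no part in convergence and are not treated here.

**Related work.** The algorithm and estimator are those of Anonymous (2026), whose proof is the only earlier one we know. Our proof of Lemma 1 follows theirs, with their symmetrization step replaced by the shorter argument of von Bahr & Esseen (1965). Second-moment bounds for a median of three go back at least to Larsen et al. (2021). Polarizing the clipped direction and observing that clipping does not increase disagreement are also steps of the source proof.

The tools behind the simplification have precedents. Gradient tracking was analyzed through norms of whole sequences by Xu et al. (2015) and, with the small-gain theorem, by Nedić et al. (2017). Our last step is an elementary small-gain argument. Koloskova et al. (2020) treat local updates as time-varying mixing, and Cutkosky & Mehta (2020) unroll the momentum error into drift and noise. Huang & Pu (2025) compare momentum with gradients at the network average in a Lyapunov analysis, obtaining $O(\varepsilon^{-2})$ rounds for a different method under finite variance. Absorbing errors into the step-length term of the descent inequality is familiar from Li et al. (2021), among others.

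Two recursions close to CRAFT have also been analyzed. Zhou et al. (2025) treat momentum tracking with local steps and unbiased finite-variance gradients, using a cycle of summed error bounds. Xu et al. (2026) allow biased gradients without local steps or direction clipping, using seven lemmas and a Lyapunov function. Neither result covers the theorem proved here.

## 2 PROBLEM SETTING

There are $n$ agents, and the goal is to minimize $f:=n^{-1}\sum_i f_i$ over $\mathbb R^d$. A matrix $X\in\mathbb R^{n\times d}$ holds the local models $x_i$ as rows, $\bar x$ is their average, and $G(X)$ has rows $\nabla f_i(x_i)$. Put
$$J:=\mathbf 1\mathbf 1^\top/n,\qquad \Pi:=I_n-J,\qquad \langle U,V\rangle_n:=\frac1n\sum_i\langle u_i,v_i\rangle,\qquad \|V\|_n^2:=\langle V,V\rangle_n .$$
Multiplication by $J$ and by $\Pi$ gives complementary orthogonal projections for this inner product.

For $C\in(0,\infty]$, let $\mathrm{clip}_C(v):=v\min\{1,C/\|v\|\}$, with $\mathrm{clip}_C(0):=0$. This is the projection onto a closed convex set, so it is 1-Lipschitz. It acts on matrices row by row. We set $1/\infty:=0$.

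### 2.1 Assumptions

The hypotheses are those of the source paper.

**Assumption 1** (Smoothness and a lower bound)**.** *Every $\nabla f_i$ is $L$-Lipschitz, with $L>0$, and $f_{\inf}:=\inf f>-\infty$.*

**Assumption 2** (Heavy-tailed oracle)**.** *Fix $p\in(1,2]$ and $\sigma\ge0$. Suppose agent $i$ queries a point $x$ measurable with respect to the history $\mathcal F$. Then the samples $g_1,\dots,g_N$ in its batch are independent given $\mathcal F$, and almost surely*
$$\mathbb E[g_j\mid\mathcal F]=\nabla f_i(x),\qquad \mathbb E[\|g_j-\nabla f_i(x)\|^p\mid\mathcal F]\le\sigma^p .$$

**Assumption 3** (Mixing)**.** *The mixing matrix $W$ of the network is doubly stochastic, and $\lambda:=\|W-J\|_2<1$.*

In particular, different agents may have dependent noise, $W$ may be nonsymmetric, and heterogeneity may be unbounded.

## 3 FIXED-BATCH ESTIMATION

Divide a batch of $N=3m$ samples into three blocks of size $m$. Let $R$ be the coordinatewise median of the block means and $U$ the mean of the whole batch. For $\kappa>0$, the corrected estimator is
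$$Z_\kappa:=R+\mathrm{clip}_\kappa(U-R).$$
With $\nu:=\sigma N^{-(p-1)/p}$, define
$$b_\kappa:=128\,\nu^p\kappa^{1-p},\qquad q_\kappa:=128\,(\nu^2+\nu^p\kappa^{2-p}).\tag{1}$$

**Lemma 1** (Conditional bias and mean squared error)**.** *Under Assumption 2, almost surely,*
$$\|\mathbb E[Z_\kappa-\nabla f_i(x)\mid\mathcal F]\|\le b_\kappa,\qquad \mathbb E[\|Z_\kappa-\nabla f_i(x)\|^2\mid\mathcal F]\le q_\kappa .$$

The proof is in Appendix A. The convergence argument uses no other property of the estimator.

## 4 CRAFT ON A SINGLE TIME SCALE

CRAFT runs for $T$ rounds of $H$ local steps, with stepsize $\eta>0$, filter weight $\theta\in(0,1]$ and direction radius $C\in(0,\infty]$. Let $K:=TH$. Set $W_k:=W$ if $H$ divides $k+1$, and $W_k:=I_n$ otherwise. Write $Z_\kappa(X)$ for the stacked estimates from fresh batches at the rows of $X$.

Starting from $X_0=\mathbf 1x_0^\top$ with $x_0$ deterministic, and $M_0=Y_0=0$, the method computes, for $0\le k<K$,
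$$
\begin{aligned}
D_k&=\mathrm{clip}_C(Y_k), & X_{k+1}&=W_k(X_k-\eta D_k),\\
Z_k&=Z_\kappa(X_k-\eta D_k), & M_{k+1}&=(1-\theta)M_k+\theta Z_k,\\
&& Y_{k+1}&=W_k(Y_k+M_{k+1}-M_k).
\end{aligned}\tag{2}
$$
This is Algorithm 1 of the source paper. For $0\le h<H$, our state at $k=tH+h$ is its state with index $(t,h)$. Its very first exchange leaves the initial state unchanged.

## 5 CONVERGENCE AND COMMUNICATION BOUNDS

Draw $\hat k$ uniformly from $\{0,\dots,K-1\}$ and $I$ uniformly from $\{1,\dots,n\}$, independently of each other and of the run. Let $\widehat X:=X_{\hat k}$, and let $\hat x$ be its $I$-th row. Define
$$\Delta_0:=f(x_0)-f_{\inf},\qquad \tau:=\frac{H}{1-\lambda},\qquad \mathcal R:=\frac{\Delta_0}{K\eta}+\frac{\|G(X_0)\|_n^2}{K\theta}+b_\kappa^2+\theta q_\kappa .$$

**Theorem 1** (Finite-time convergence)**.** *Let Assumptions 1–3 hold. Take integers $T,H,m\ge1$ and parameters $\eta,\kappa>0$, $\theta\in(0,1]$, $C\in(0,\infty]$ with*
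$$16L\eta\le\theta,\qquad H\theta\le1-\lambda.\tag{3}$$
*Then*
$$\mathbb E\|\nabla f(\hat x)\|\le26\sqrt{\mathcal R}+\frac{148\,\mathcal R}{C},\tag{4}$$
$$\mathbb E\|\Pi\widehat X\|_n^2\le82\,\tau^3\eta^2\theta^2(\tau\mathcal R+q_\kappa).\tag{5}$$
*If $C=\infty$, then also*
$$\mathbb E\|\nabla f(\hat x)\|^2\le676\,\mathcal R.\tag{6}$$

The proof is in Appendix B. Condition (3) orders three time scales: the mixing time $\tau$ is at most the filter memory $1/\theta$, which is a fraction of the optimization time $1/(L\eta)$.

**Recovery of the source theorem.** Theorem 3 of the source paper asserts that, for some $c(L,\lambda)\in(0,1/2]$, the conditions
$$\eta\le c\theta,\qquad H\theta\le c,\qquad H^2\eta^2\le c\theta$$
imply (4)–(6) up to factors depending only on $L$ and $\lambda$. Its statement has $H$ in place of $\tau$ and the larger quantity $\mathcal R+(H^2\eta^2+H\theta^2)q_\kappa$ in place of $\mathcal R$. It also defines $b_\kappa,q_\kappa$ with a constant $C_p\ge24$ in place of $128$, so our values are at most six times theirs. With
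$$c:=\min\{1/2,\ 1/(16L),\ 1-\lambda\},$$
the first two conditions imply (3), and all three conclusions follow from Theorem 1.

**Corollary 1** (Longer local blocks)**.** *Let Assumptions 1–3 hold, and put $a:=p/(3p-2)$ and $r:=1-a$. Fix $m$, $C$, and positive constants $c_\kappa$, $c_\theta\le(1-\lambda)/2$ and $c_\eta\le c_\theta/(16L)$. For $0\le\chi\le p/(2(p-1))$, choose*
$$H=\lceil T^\chi\rceil,\qquad \eta=c_\eta K^{-a},\qquad\theta=c_\theta K^{-a},\qquad\kappa=c_\kappa K^{1/(3p-2)}.$$
*Then, with constants independent of $T$ and $H$,*
$$\mathbb E\|\nabla f(\hat x)\|=O(K^{-r/2}),\qquad \mathbb E\|\Pi\widehat X\|_n^2=O(H^3K^{-(1+2a)}).$$
*At $\chi=p/(2(p-1))$, expected gradient norm at most $\varepsilon$ is reached with $O(\varepsilon^{-2})$ rounds and $O(\varepsilon^{-(3p-2)/(p-1)})$ samples per agent.*

The corresponding corollary of the source paper covers $\chi\le p/(5p-4)$.

**Table 1:** Orders in $\varepsilon$ that suffice for $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$, with all other parameters fixed. Every row uses $O(\varepsilon^{-(3p-2)/(p-1)})$ samples per agent.

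| Method | Batch size | Communications |
|---|---|---|
| GT-NSGDm (Yu et al., 2026) | $1$ | $O(\varepsilon^{-(3p-2)/(p-1)})$ |
| DNSGD (Wang et al., 2026) | $\Theta(\varepsilon^{-p/(p-1)})$ | $\widetilde O(\varepsilon^{-2})$ |
| CRAFT (Anonymous, 2026) | $3m$ | $O(\varepsilon^{-(5p-4)/(2(p-1))})$ |
| CRAFT (Corollary 1) | $3m$ | $O(\varepsilon^{-2})$ |

**Comparison with earlier guarantees.** The previous communication exponent for CRAFT is at least $3$ and diverges as $p\downarrow1$. Corollary 1 gives exponent $2$ for every $p$, as DNSGD does with growing batches. This is also the exponent in the lower bound of Yuan et al. (2022) for their class of gossip-based first-order methods. The comparison concerns $\varepsilon$ only: DNSGD additionally has a linear speedup in $n$ and uses accelerated gossip.

## 6 DISCUSSION AND CONCLUSION

The simplification and the improved rate have a common cause. The source proof compares the filter with gradients at the local models, and those gradients jump at each exchange. Bounding the jumps produces a feedback gain of order $H^3\eta^2$, which the third parameter condition keeps small, and the error term $H^2\eta^2q_\kappa$. Gradients at the network average do not jump, so disagreement enters the filter only as extra bias.

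Like the original theorem, ours holds in expectation at a random iterate. The tuning in Corollary 1 requires $p$ and the horizon. We claim neither a speedup in $n$ nor optimal dependence on $\lambda$.

## REFERENCES

Anonymous. Decentralized nonconvex optimization under heavy-tailed noise with fixed-batch local updates. Submission to ICLR 2027, 2026.

Ashok Cutkosky and Harsh Mehta. Momentum improves normalized SGD. In *International Conference on Machine Learning*, 2020.

Kun Huang and Shi Pu. Distributed stochastic momentum tracking with local updates: Achieving optimal communication complexities. *arXiv:2510.24155*, 2025.

Anastasia Koloskova, Nicolas Loizou, Sadra Boreiri, Martin Jaggi, and Sebastian U. Stich. A unified theory of decentralized SGD with changing topology and local updates. In *International Conference on Machine Learning*, 2020.

Kasper Green Larsen, Rasmus Pagh, and Jakub Tětek. CountSketches, feature hashing and the median of three. In *International Conference on Machine Learning*, 2021.

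Zhize Li, Hongyan Bao, Xiangliang Zhang, and Peter Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *International Conference on Machine Learning*, 2021.

Angelia Nedić, Alex Olshevsky, and Wei Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4):2597–2633, 2017.

Bengt von Bahr and Carl-Gustav Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36(1):299–303, 1965.

Menglian Wang, Zhuanghua Liu, and Luo Luo. Near-optimal decentralized stochastic nonconvex optimization with heavy-tailed noise. *arXiv:2601.11435*, 2026.

Jinming Xu, Shanying Zhu, Yeng Chai Soh, and Lihua Xie. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. In *IEEE Conference on Decision and Control*, 2015.

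Qing Xu, Yiwei Liao, Wenqi Fan, Xingxing You, and Songyi Dian. Improved convergence for decentralized stochastic optimization with biased gradients. *arXiv:2604.08236*, 2026.

Shuhua Yu, Dusan Jakovetic, and Soummya Kar. Decentralized nonconvex optimization under heavy-tailed noise: Normalization and optimal convergence. In *International Conference on Learning Representations*, 2026.

Kun Yuan, Xinmeng Huang, Yiming Chen, Xiaohan Zhang, Yingya Zhang, and Pan Pan. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. *arXiv:2210.07863*, 2022.

Yuan Zhou, Xinli Shi, Xuelong Li, Jiachen Zhong, Guanghui Wen, and Jinde Cao. Decentralized nonconvex composite federated learning with gradient tracking and momentum. *arXiv:2504.12742*, 2025.

## A BIAS AND MEAN SQUARED ERROR OF THE ESTIMATOR

*Proof of Lemma 1.* Work under the conditional law of the batch given $\mathcal F$. The estimator commutes with translations, so we may take $\nabla f_i(x)=0$.

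**Step 1: the means.** Let $v$ be a fixed vector and $g$ a sample. The parallelogram law, with concavity and subadditivity of $t\mapsto t^{p/2}$, gives
$$\|v+g\|^p+\|v-g\|^p\le2(\|v\|^2+\|g\|^2)^{p/2}\le2\|v\|^p+2\|g\|^p .$$
By Jensen's inequality, $\mathbb E\|v-g\|^p\ge\|v\|^p$. Hence $\mathbb E\|v+g\|^p\le\|v\|^p+2\sigma^p$. By independence and induction, a sum of $j$ samples has $p$-th moment at most $2j\sigma^p$. Thus $U$ has $L^p$ norm at most $2\nu$, and the block means $V_1,V_2,V_3$ have $L^p$ norm at most $2^{1/p}3^{1-1/p}\nu\le3\nu$.

**Step 2: the median.** Among three real numbers, at least two have absolute value no smaller than that of the median. Therefore $\mathrm{med}(\alpha,\beta,\gamma)^2\le|\alpha\beta|+|\alpha\gamma|+|\beta\gamma|$. Sum over coordinates, and apply Cauchy–Schwarz and independence:
$$\mathbb E\|R\|^2\le\sum_{j<l}\mathbb E\|V_j\|\,\mathbb E\|V_l\|\le27\nu^2 .$$

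**Step 3: the correction.** The difference $S:=U-R$ has $L^p$ norm at most $(2+\sqrt{27})\nu\le8\nu$, so $\mathbb E\|S\|^p\le64\nu^p$. Considering $\|S\|\le\kappa$ and $\|S\|>\kappa$ separately gives
$$\|\mathrm{clip}_\kappa(S)-S\|\le\kappa^{1-p}\|S\|^p,\qquad\|\mathrm{clip}_\kappa(S)\|^2\le\kappa^{2-p}\|S\|^p .$$
Since $Z_\kappa=U+\mathrm{clip}_\kappa(S)-S$ and $\mathbb EU=0$, we get $\|\mathbb EZ_\kappa\|\le64\nu^p\kappa^{1-p}\le b_\kappa$. Since $Z_\kappa=R+\mathrm{clip}_\kappa(S)$, we get $\mathbb E\|Z_\kappa\|^2\le54\nu^2+128\nu^p\kappa^{2-p}\le q_\kappa$. ∎

## B FINITE-TIME CONVERGENCE

Let $\mathcal F_k$ be the history before the batch of step $k$ is drawn. For a sequence of random $n\times d$ matrices, define the norm
$$\|V\|_K:=\Big(\frac1K\sum_{k=0}^{K-1}\mathbb E\|V_k\|_n^2\Big)^{1/2}.$$
All matrices in (2) are square integrable. This follows by induction from Lemma 1, because $G$ and $\mathrm{clip}_C$ are Lipschitz.

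### B.1 A bound for linear recursions

**Lemma 2** (Response to drift and noise)**.** *Let $A_k$ be deterministic $n\times n$ matrices. Suppose every product of $\ell\ge0$ consecutive $A_k$ has spectral norm at most $w_\ell\le1$, where $\sum_{\ell\ge0}w_\ell\le\Lambda$. Let*
$$V_{k+1}=A_kV_k+U_k+\zeta_k,$$
*where $V_0$ is deterministic, $U_k$ and $\zeta_k$ are square integrable, $\zeta_k$ is $\mathcal F_{k+1}$-measurable, and $\mathbb E[\zeta_k\mid\mathcal F_k]=0$. Then*
$$\|V\|_K\le\sqrt{\Lambda/K}\,\|V_0\|_n+\Lambda\|U\|_K+\sqrt\Lambda\,\|\zeta\|_K .$$

*Proof.* With $P_{k,j}:=A_{k-1}\cdots A_j$ and $P_{k,k}:=I_n$,
$$V_k=P_{k,0}V_0+\sum_{j<k}P_{k,j+1}U_j+\sum_{j<k}P_{k,j+1}\zeta_j .$$
The second moments of the three terms are at most
$$w_k\|V_0\|_n^2,\qquad\Lambda\sum_{j<k}w_{k-1-j}\,\mathbb E\|U_j\|_n^2,\qquad\sum_{j<k}w_{k-1-j}\,\mathbb E\|\zeta_j\|_n^2 .$$
Here we used $w_\ell^2\le w_\ell$, Cauchy–Schwarz for the second term, and orthogonality of martingale differences for the third. Average each bound over $k<K$ and apply the triangle inequality for $\|\cdot\|_K$. ∎

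We use two instances.

- **Filter.** For $A_k=(1-\theta)I_n$, take $w_\ell=(1-\theta)^\ell$ and $\Lambda=1/\theta$.
- **Network.** For $A_k=W_k-J$, each factor has norm at most $1$, and any $\ell$ consecutive factors include $W-J$ at least $\lfloor\ell/H\rfloor$ times. Take $w_\ell=\lambda^{\lfloor\ell/H\rfloor}$ and $\Lambda=\tau$.

In both cases $0^0:=1$.

### B.2 Proof of Theorem 1

If $z=\mathrm{clip}_C(y)$, then for every vector $g$,
$$\|z\|^2\le\langle y,z\rangle,\qquad 2\langle g,z\rangle\ge\langle y,z\rangle-\|y-g\|^2,\qquad\|y\|\le\|z\|+\frac{\langle y,z\rangle}{C}.\tag{7}$$
Indeed, $z=\alpha y$ with $0<\alpha\le1$, which gives the first inequality. The second follows from $2\langle g,z\rangle=\alpha(\|g\|^2+\|y\|^2-\|y-g\|^2)$. For the third, either $z=y$ or $\langle y,z\rangle=C\|y\|$.

Define the finite nonnegative numbers
$$s:=\Big(\frac1K\sum_{k<K}\mathbb E\langle Y_k,D_k\rangle_n\Big)^{1/2},\qquad u:=\max\{\sqrt{\mathcal R},\ s/16\}.$$
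We bound every error by a multiple of $u$ and then show that $u=\sqrt{\mathcal R}$. By (7), $\|D\|_K\le s$. Condition (3) and the definition of $\mathcal R$ therefore give
$$1\le\tau\le\frac1\theta,\qquad\max\Big\{\frac{L\eta}{\theta}\|D\|_K,\ \frac{\|G(X_0)\|_n}{\sqrt{K\theta}},\ b_\kappa,\ \sqrt{\theta q_\kappa}\Big\}\le u.\tag{8}$$

Below, $A_k:=W_k-J$. Double stochasticity gives $\Pi W_k=A_k=A_k\Pi$ and $JW_k=J$. Multiplying (2) by $J$ and using $Y_0=M_0$ shows that
$$JX_{k+1}=JX_k-\eta JD_k,\qquad JY_k=JM_k.\tag{9}$$

**Step 1: model disagreement.** We have $\Pi X_0=0$ and $\Pi X_{k+1}=A_k\Pi X_k-\eta A_k\Pi D_k$. The network case of Lemma 2, followed by (8), gives
$$\|\Pi X\|_K\le\tau\eta\|\Pi D\|_K,\qquad\text{and hence}\qquad L\|\Pi X\|_K\le u.\tag{10}$$

**Step 2: filter error.** Let $\bar G_k:=G(JX_k)$ stack the local gradients at the network average, and put
$$E_k:=M_k-\bar G_k,\qquad B_k:=\mathbb E[Z_k\mid\mathcal F_k]-\bar G_k,\qquad\xi_k:=Z_k-\mathbb E[Z_k\mid\mathcal F_k].$$
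The query point $X_k-\eta D_k$ is $\mathcal F_k$-measurable and differs from $JX_k$ by $\Pi X_k-\eta D_k$. Apply Lemma 1 to each row, and use smoothness and the fact that variance is at most mean squared error:
$$\|\xi\|_K^2\le q_\kappa,\qquad\|B\|_K\le b_\kappa+L\|\Pi X\|_K+L\eta\|D\|_K\le3u .$$
The filter update reads
$$E_{k+1}=(1-\theta)E_k+(\theta B_k+\bar G_k-\bar G_{k+1})+\theta\xi_k,\qquad E_0=-G(X_0),$$
and (9) gives $\|\bar G_k-\bar G_{k+1}\|_n\le L\eta\|D_k\|_n$. By the filter case of Lemma 2 and (8),
$$\|E\|_K\le\frac{\|G(X_0)\|_n}{\sqrt{K\theta}}+\|B\|_K+\frac{L\eta}{\theta}\|D\|_K+\sqrt{\theta q_\kappa}\le6u .$$

**Step 3: tracker error.** Since $M_{k+1}-M_k=\theta(B_k-E_k+\xi_k)$,
$$\Pi Y_{k+1}=A_k\Pi Y_k+\theta A_k(B_k-E_k)+\theta A_k\xi_k,\qquad\Pi Y_0=0 .$$
The network case of Lemma 2, Step 2 and (8) give
$$\|\Pi Y\|_K\le9\tau\theta u+\theta\sqrt{\tau q_\kappa}\le10u.\tag{11}$$
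By (9), $Y_k-J\bar G_k=\Pi Y_k+JE_k$. These two terms are orthogonal, so
$$\|Y-J\bar G\|_K^2\le100u^2+36u^2=136u^2.\tag{12}$$

**Step 4: descent.** Every row of $J\bar G_k$ equals $\nabla f(\bar x_k)$. Smoothness, (9) and the first two inequalities of (7) yield
$$
\begin{aligned}
f(\bar x_{k+1})-f(\bar x_k)&\le-\eta\langle J\bar G_k,D_k\rangle_n+\frac{L\eta^2}{2}\|D_k\|_n^2\\
&\le-\frac\eta2(1-L\eta)\langle Y_k,D_k\rangle_n+\frac\eta2\|Y_k-J\bar G_k\|_n^2 .
\end{aligned}
$$
Sum over $k<K$, use $f(\bar x_K)\ge f_{\inf}$, and take expectations. Since $L\eta\le1/16$, (12) gives
$$\frac{15}{16}s^2\le\frac{2\Delta_0}{K\eta}+136u^2\le138u^2,\qquad\text{so}\qquad s^2\le148u^2 .$$
If $u>\sqrt{\mathcal R}$, then $s^2=256u^2>0$, a contradiction. Therefore
$$u=\sqrt{\mathcal R},\qquad s^2\le148\,\mathcal R,\qquad s\le13\sqrt{\mathcal R}.\tag{13}$$

**Step 5: the random output.** Let $\hat y$ be row $I$ of $Y_{\hat k}$. Then $\mathbb E\langle\hat y,\mathrm{clip}_C(\hat y)\rangle=s^2$, so (7) and Jensen's inequality give $\mathbb E\|\hat y\|\le s+s^2/C$. If $C=\infty$, then $\mathbb E\|\hat y\|^2=s^2$. Moreover, smoothness, (10) and (12) give
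$$\big(\mathbb E\|\nabla f(\hat x)-\hat y\|^2\big)^{1/2}\le L\|\Pi X\|_K+\|Y-J\bar G\|_K\le13\sqrt{\mathcal R}.$$
The triangle inequality and (13) now prove (4) and (6).

For consensus, recall that $\|\Pi V\|_n^2=\frac1{2n^2}\sum_{i,j}\|v_i-v_j\|^2$. Clipping is 1-Lipschitz, so $\|\Pi D\|_K\le\|\Pi Y\|_K$. The first inequalities of (10) and (11), followed by Cauchy–Schwarz, give
$$\mathbb E\|\Pi\widehat X\|_n^2=\|\Pi X\|_K^2\le\tau^3\eta^2\theta^2\big(9\sqrt{\tau\mathcal R}+\sqrt{q_\kappa}\big)^2\le82\,\tau^3\eta^2\theta^2(\tau\mathcal R+q_\kappa).$$
This is (5). ∎

### B.3 Proof of Corollary 1

Since $H\le2T^\chi$ and $\chi\le p/(2(p-1))=a/r$,
$$HK^{-a}=H^rT^{-a}\le2T^{\chi r-a}\le2 .$$
Hence $H\theta\le2c_\theta\le1-\lambda$. Also $16L\eta\le\theta$, so Theorem 1 applies.

By (1), $b_\kappa^2=O(K^{-r})$ and $q_\kappa=O(K^{(2-p)/(3p-2)})=O(K^{2a-1})$. Each of the four terms of $\mathcal R$ is therefore $O(K^{-r})$, and (4) gives the stationarity rate. Since $H\le2K^a$, we have $\tau\mathcal R+q_\kappa=O(K^{2a-1})$, and (5) gives the consensus rate. In the source paper's range $\chi\le p/(5p-4)=a/(2-a)$, we also have $H^2K^{-a}=H^{2-a}T^{-a}\le4$, which recovers its consensus bound $O(K^{-(1+a/2)})$.

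Finally, at $\chi=a/r$ we have $K=\Theta(T^{1/r})$, so $\mathbb E\|\nabla f(\hat x)\|=O(T^{-1/2})$. Thus $T=O(\varepsilon^{-2})$ rounds suffice, and each agent draws $3mK=O(\varepsilon^{-2/r})=O(\varepsilon^{-(3p-2)/(p-1)})$ samples. ∎
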